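\documentclass[10pt]{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\uc}{uc}

\title{Hardness and Approximation of Two-Branch Linear Networks \\
and the Distributed Karhunen--Lo\`eve Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that training a linear autoencoder with two separate encoders, also known as computing the two-terminal distributed Karhunen--Lo\`eve transform, admits a constant-factor approximation but no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Hardness holds even when the data matrix is arbitrarily close to the identity. The approximation ratio is arbitrarily close to $5$, and the proof shows that the cut-set lower bound is always tight up to this factor. The algorithm rests on an exact description, by an inertia condition, of the error covariance bounds that two encoders can meet. For arbitrary targets, this description gives a polynomial-time algorithm under the operator-norm loss, and an approximation under the squared loss whose ratio is logarithmic in a measure of correlation between the two inputs. Both directions start by replacing each encoder with the subspace that it discards.
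\end{abstract}

\section{Introduction}

Suppose that two views of the same data are compressed by separate linear encoders and then passed to a common linear decoder. Training this two-branch network means solving
\begin{equation}\label{eq:train}
    \OPT:=\min_{W_0,W_1,W_2}~
    \left\| W_0\begin{bmatrix} W_1X_1\\ W_2X_2\end{bmatrix}-Y\right\|_F^2 .
\end{equation}
Here $X_i\in\R^{d_i\times n}$ holds the $i$-th view of $n$ samples and $Y\in\R^{d_y\times n}$ holds the targets. The encoders are $W_i\in\R^{r_i\times d_i}$ with $r_i\le d_i$, and the decoder is $W_0\in\R^{d_y\times(r_1+r_2)}$. We stack the views into $X\in\R^{d\times n}$, where $d=d_1+d_2$, and assume throughout that $\Sigma:=XX^\top$ is invertible.

Problem~\eqref{eq:train} is the linear model of multimodal learning with late fusion, and of learning from features held by different parties. Its autoencoder case $Y=X$ is the two-terminal \emph{distributed Karhunen--Lo\`eve transform} (KLT) of \citet{gastpar2006}. With a single encoder, one singular value decomposition solves the problem. With two, the standard method alternates between the encoders and is only guaranteed to reach stationarity. To our knowledge, it has remained open whether the global optimum can be computed efficiently, or even approximated within a constant factor.

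We answer both questions for the two-terminal distributed KLT. It is NP-hard to approximate within some constant factor, and it can be approximated within any factor larger than $5$ in polynomial time. We also locate the source of the difficulty. For arbitrary targets, one can decide in polynomial time whether the error covariance can be brought below a prescribed matrix, and construct a network that does so. The hard part is choosing such a matrix with the smallest trace.

\subsection{Related Work}

Fully connected linear networks under the squared loss are trained optimally by reduced-rank regression \citep{izenman1975,baldi1989}. For arbitrary sparse architectures, training is $\exists\R$-complete even with linear activations \citep{abrahamsen2021}, and \citet{brand2023} identify architectures for which it remains tractable. The architecture in \eqref{eq:train} has just three dense weight matrices, so a reduction has to place all of its combinatorial structure in the data.

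The design of separate linear encoders has a long history in sensor fusion. Closed forms are known for uncorrelated views, and for one encoder when the others are held fixed. The latter leads to block coordinate descent \citep{zhu2005,gastpar2006,schizas2007}. Later work developed greedy algorithms \citep{amar2010}, cut-set lower bounds \citep{goela2012}, and task-aware versions used inside neural compressors \citep{li2023}. We are not aware of a constant-factor guarantee for any of these methods.

The closest hardness result is due to \citet{luo2005}, who proved that linear decentralized estimation is NP-hard for general sensor networks, where the number of terminals is part of the input. Weighted low-rank approximation \citep{gillis2011} and general quadratic optimization over the Grassmannian \citep{lai2024} are also NP-hard. Those problems offer entrywise weights or an arbitrary quadratic form. In \eqref{eq:train}, two subspaces interact through a single cross-covariance matrix. A similarly restricted objective in one projector arises in quantum embedding \citep{ayral2026}.

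Our proofs use three existing ideas. First, we express a bottleneck through complementarity with a projector, as \citet{prakhya2026} do for fully connected linear networks, following \citet{bai2016}. Second, we obtain a bounded number of matrices with a rigid commutant from expanding group actions, as in the theory of quantum expanders \citep{harrow2008,pisier2014}. Third, we use the generic case of the singular value decomposition for indefinite inner products \citep{bolshakov1995}, which we derive directly. The resulting inertia criterion is similar in spirit to the description of higher-rank numerical ranges by \citet{lisze2008}.

\subsection{Notation}

The Frobenius norm, operator norm and Frobenius inner product are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$, and $\dist$ is the Euclidean or Frobenius distance. We write $[A,B]=AB-BA$, and use $\oplus$ for direct sums and $\otimes$ for Kronecker products. For a symmetric matrix $Q$, let $\nu(Q)$ be its number of positive eigenvalues. We say that $Q\succ0$ \emph{on} a subspace if $x^\top Qx>0$ for every nonzero $x$ in it. Thus $\nu(Q)$ is the largest dimension of a subspace on which $Q\succ 0$. A \emph{reflection} is a symmetric matrix $S$ with $S^2=I$.

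Matrices of order $d$ are partitioned according to $\R^d=\R^{d_1}\oplus\R^{d_2}$, and $J:=I_{d_1}\oplus(-I_{d_2})$. We set
\[
    \Omega:=\Sigma^{-1},\qquad B:=YX^\top\Omega,\qquad k_i:=d_i-r_i,\qquad k:=k_1+k_2 .
\]
The predictors represented by \eqref{eq:train} are the matrices $M=[M_1~M_2]$ with $\rank M_i\le r_i$. We call them \emph{feasible}. Weights are recovered by factoring $M_1$ and $M_2$. The \emph{error covariance} of $M$ is $R(M):=(MX-Y)(MX-Y)^\top$, and its loss is $\tr R(M)$. Complexity statements refer to rational inputs and the Turing model.

\section{Complexity of Two-Branch Training}

Our results consist of a hardness theorem, an exact characterization, and an approximation theorem. Two definitions are needed to state them.

\begin{definition}\label{def:inertia}
For a symmetric matrix $Q$ of order $d$ and $s\in[0,1]$, let
\[
    Q(s):=\begin{bmatrix}Q_{11}&sQ_{12}\\ sQ_{21}&Q_{22}\end{bmatrix}
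    =\frac{1+s}{2}\,Q+\frac{1-s}{2}\,JQJ .
\]
We say that $Q$ satisfies the \emph{inertia condition} if
\[
    \nu(Q_{11})\ge k_1,\qquad \nu(Q_{22})\ge k_2,\qquad \nu(Q(s))\ge k\quad\text{for all } s\in[0,1].
\]
\end{definition}

\begin{definition}
The \emph{cut-set values} are defined as follows. The value $\tau_0$ is the sum of the $k$ smallest eigenvalues of $\Sigma$. For $\{i,j\}=\{1,2\}$, the value $\tau_i$ is the sum of the $k_i$ smallest eigenvalues of the conditional covariance $(\Omega_{ii})^{-1}=\Sigma_{ii}-\Sigma_{ij}\Sigma_{jj}^{-1}\Sigma_{ji}$.
\end{definition}

For an autoencoder, $\tau_0$ is the optimal loss when the two encoders are merged, and $\tau_i$ is the optimal loss when the other view reaches the decoder uncompressed.

\begin{theorem}[Hardness]\label{thm:hard}
For every $\eta>0$ there is a constant $c>0$ such that approximating $\OPT$ within a factor $1+c$ is NP-hard. This holds on instances with $Y=X$, $d_1=d_2$ and $r_i=d_i/2$, where $X$ is a symmetric square matrix with $\|X-I\|_2\le\eta$ whose entries lie in a finite set of rationals depending only on $\eta$.
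\end{theorem}

\begin{theorem}[Achievable error covariances]\label{thm:cov}
Let $\Lambda$ be a symmetric matrix of order $d_y$, and put $\Delta:=\Lambda-R(B)$. A feasible predictor with $R(M)\prec\Lambda$ exists if and only if $\Delta\succ0$ and $\Omega-B^\top\Delta^{-1}B$ satisfies the inertia condition. In polynomial time one can decide whether this is the case and, if so, construct a rational such predictor. In particular, $\|MX-Y\|_2^2$ can be minimized over feasible predictors up to an additive error $\xi$ in time polynomial in the input size and $\log(1/\xi)$.
\end{theorem}

\begin{theorem}[Approximation]\label{thm:approx}
Let $\xi\in(0,1)$ be rational. The following networks can be computed in time polynomial in the input size and $\log(1/\xi)$.
\begin{enumerate}
\item[(a)] If $Y=X$, a network with loss at most $(5+\xi)\,\OPT$. Moreover, in this case
\begin{equation}\label{eq:sandwich}
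    \max\{\tau_0,\ \tau_1+\tau_2\}\ \le\ \OPT\ \le\ 4\tau_0+\tau_1+\tau_2 .
\end{equation}
\item[(b)] For arbitrary $Y$, a network with loss at most $(10+8\log_2\kappa+\xi)\,\OPT$. Here $\kappa=(1+\rho)/(1-\rho)$, and $\rho=\|\Sigma_{11}^{-1/2}\Sigma_{12}\Sigma_{22}^{-1/2}\|_2<1$ is the largest canonical correlation of the views.
\end{enumerate}
\end{theorem}

\begin{remark}[Depth and number of branches]
Additional linear layers do not change the feasible predictors, provided that the narrowest layer of branch $i$ has width $r_i$ and the shared hidden layers have width at least $r_1+r_2$. All three theorems therefore apply to such deep networks. Theorem~\ref{thm:hard} extends to every fixed number of branches larger than two, by appending uncorrelated views that are not compressed.
\end{remark}

\begin{remark}[The cost of separate encoding]
The three values in \eqref{eq:sandwich} correspond to the three rate constraints of \citet{slepian1973}. The inequality says that they determine the loss of optimal linear encoders within a factor $5$, regardless of the dimensions, the widths and the conditioning of the data. No additional hidden units are needed.
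\end{remark}

The argument has four parts. We begin by eliminating the weights in favor of the discarded subspaces. We then encode Max-Cut in the choice of these subspaces, which gives Theorem~\ref{thm:hard}. Next, we determine when a quadratic form is positive on such a pair of subspaces, which gives Theorem~\ref{thm:cov}. Finally, we construct achievable covariance bounds of small trace, which gives Theorem~\ref{thm:approx}.

\subsection{Subspace Reformulation}

The bound $\rank M_i\le r_i$ holds exactly when $M_iP_i=0$ for some orthogonal projector $P_i$ of trace $k_i$. Call a subspace \emph{admissible} if it has the form $\cN=\cN_1\oplus\cN_2$ with $\cN_i\subseteq\R^{d_i}$ and $\dim\cN_i=k_i$. A predictor is then feasible if and only if it vanishes on an admissible subspace.

For any subspace $\cN\subseteq\R^d$ with basis matrix $V$, define
\[
    \Gamma(\cN):=V(V^\top\Omega V)^{-1}V^\top ,
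\]
with $\Gamma(\{0\})=0$. This matrix does not depend on the basis. The next lemma collects standard least-squares facts about it.

\begin{lemma}\label{lem:gamma}
The following hold for any $\Omega=\Sigma^{-1}\succ0$ and any matrix $B$ with $d$ columns.
\begin{enumerate}
\item[(i)] If $M$ vanishes on $\cN$, then $(M-B)\Sigma(M-B)^\top\succeq B\Gamma(\cN)B^\top$. The matrix $M=B(I-\Gamma(\cN)\Omega)$ vanishes on $\cN$ and attains equality.
\item[(ii)] If $\cN'\subseteq\cN$, then $\Gamma(\cN')\preceq\Gamma(\cN)$.
\item[(iii)] For $\Delta\succ0$, we have $B\Gamma(\cN)B^\top\prec\Delta$ if and only if $\Omega-B^\top\Delta^{-1}B\succ0$ on $\cN$.
\item[(iv)] The minimum of $\tr B\Gamma(\cN)B^\top$ over all subspaces of dimension $j$ is the sum of the $j$ smallest eigenvalues of $\Sigma^{1/2}B^\top B\Sigma^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $V$ with $V^\top\Omega V=I$, so that $\Gamma:=\Gamma(\cN)=VV^\top$. Then $\Omega^{1/2}\Gamma\Omega^{1/2}$ is the orthogonal projector onto $\Omega^{1/2}\cN$. This proves (ii) and shows that $\Gamma\preceq\Sigma$. If $MV=0$, then
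\[
(M-B)\Sigma(M-B)^\top\succeq(M-B)\Gamma(M-B)^\top=B\Gamma B^\top .
\]
The rest of (i) follows from $\Gamma\Omega V=V$ and $\Gamma\Omega\Gamma=\Gamma$. Both conditions in (iii) say that $\|\Delta^{-1/2}BV\|_2<1$. Since $\Omega^{1/2}V$ ranges over all matrices with $j$ orthonormal columns, (iv) is Ky Fan's principle.
\end{proof}

For the matrices $B$ and $\Omega$ of our problem, $(BX-Y)X^\top=0$. Hence
\begin{equation}\label{eq:subspace}
    R(M)=R(B)+(M-B)\Sigma(M-B)^\top,
    \qquad
    \OPT=\tr R(B)+\min_{\cN\text{ admissible}}\tr B\Gamma(\cN)B^\top .
\end{equation}
The minimum is attained by compactness. For an autoencoder, $B=I$ and $R(B)=0$.

\subsection{Reduction from Max-Cut}

For a graph $G$, let $\uc(G)$ be the smallest number of edges left uncut by a bipartition. We use two published results.

\begin{itemize}
\item \emph{Bounded-degree Max-Cut} \citep{berman1999,alimonti2000}. There is a rational constant $\gamma>0$ with the following property. Given a simple graph $G$ with $q$ vertices and maximum degree at most $3$, and a number $b\in[0,3q/2]$, it is NP-hard to distinguish $\uc(G)\le b$ from $\uc(G)\ge b+\gamma q$.
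\item \emph{Expansion of $\mathrm{SL}_2(\mathbb F_p)$} (\citealp{selberg1965}; see \citealp[Sections 4.3 and 4.4]{lubotzky1994}). Let $g_1=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $g_2=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. There is a constant $c_0$ such that, for every prime $p$, every orthogonal representation $\pi$ of $\mathrm{SL}_2(\mathbb F_p)$ and every vector $z$,
\begin{equation}\label{eq:selberg}
    \dist(z,\{\text{invariant vectors}\})\le c_0\bigl(\|\pi(g_1)z-z\|+\|\pi(g_2)z-z\|\bigr).
\end{equation}
\end{itemize}
Fix such a graph, with vertex set $\{1,\dots,q\}$ and adjacency matrix $A$. We may assume $q\ge5$. Throughout this subsection, $O(\cdot)$ hides absolute constants only.

\subsubsection{Rigid Matrices}

We first construct three matrices such that any matrix nearly commuting with them is close to an assignment of scalars to the vertices. Choose a prime $p\in[q,2q]$ and put $m=p+1$. Let $\Pi_1,\Pi_2$ be the $m\times m$ permutation matrices of $g_1,g_2$ acting on the projective line $\mathbb F_p\cup\{\infty\}$. For a vertex $v$, let $H_v$ be diagonal, with entry $\chi(x-v)$ at $x\in\mathbb F_p$ and entry $0$ at $\infty$, where $\chi$ is the Legendre symbol. The elementary character sums give
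\begin{equation}\label{eq:legendre}
    \tr H_v=0,\qquad \tr H_v^2=p-1,\qquad \tr H_vH_w=-1\quad(v\ne w).
\end{equation}
Define $U_1=I_q\otimes\Pi_1$, $U_2=I_q\otimes\Pi_2$ and $U_3=H_1\oplus\dots\oplus H_q$. Each has operator norm $1$ and commutes with $\diag(z)\otimes I_m$ for every $z\in\R^q$.

\begin{lemma}\label{lem:rigid}
For every $Z\in\R^{qm\times qm}$ there is $z\in\R^q$ with
$\|Z-\diag(z)\otimes I_m\|_F=O\bigl(\sum_{j=1}^3\|[U_j,Z]\|_F\bigr)$.
\end{lemma}

\begin{proof}
Let $\Theta=\mathbf 1\mathbf 1^\top/m$, and let $\mathrm{SL}_2(\mathbb F_p)$ act by conjugation on each $m\times m$ block of $Z$. The action on the projective line is $2$-transitive, so the invariant matrices are those whose blocks all lie in $\operatorname{span}\{I,\Theta\}$. By \eqref{eq:selberg}, there is such a matrix $\bar Z$ with
\[
\|Z-\bar Z\|_F\le c_0\bigl(\|[U_1,Z]\|_F+\|[U_2,Z]\|_F\bigr).
\]
Let $W=aI+a'\Theta$ be the $(v,w)$ block of $\bar Z$. The corresponding block of $[U_3,\bar Z]$ is $H_vW-WH_w$. Note that
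\[
\|W\|_F^2=ma^2+2aa'+a'^2\ \ge\ \frac pm\,a'^2=\dist(W,\R I)^2 .
\]
If $v\ne w$, then \eqref{eq:legendre} and $p\ge5$ give
\[
    \|H_vW-WH_w\|_F^2
    =2pa^2+\frac{4p}{m}aa'+\frac{2(p-1)}{m}a'^2
    =\frac{2p}{m}\|W\|_F^2-\frac{2a'^2}{m}
    \ge\Bigl(\frac{2p}{m}-\frac2p\Bigr)\|W\|_F^2\ge\|W\|_F^2 .
\]
If $v=w$, then $\|H_vW-WH_v\|_F^2=2(p-1)a'^2/m\ge\dist(W,\R I)^2$. Summing over the blocks, we find $z$ with
\[
\|\bar Z-\diag(z)\otimes I_m\|_F\le\|[U_3,\bar Z]\|_F\le\|[U_3,Z]\|_F+2\|Z-\bar Z\|_F .
\]
The triangle inequality completes the proof.
\end{proof}

\subsubsection{Fitting a Pair of Reflections}

Let $h=6qm$, and write $|Z|:=\|Z\|_F/\sqrt h$ for matrices of order $h$. We regard these as $6\times6$ block matrices with blocks of order $qm$. For a parameter $\beta\in(0,1)$, set $\delta=\beta^2$ and
\[
    C=\diag(1,\dots,6)\otimes I_{qm},\qquad
    K=\begin{bmatrix}I&I&I\\ I&U_1&U_2\\ I&U_3&0\end{bmatrix},\qquad
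    T_0=\begin{bmatrix}0&K\\ K^\top&0\end{bmatrix},\qquad
    T_1=I_6\otimes A\otimes I_m .
\]
Let $T=T_0+\beta T_1$. This matrix is symmetric with absolute row sums at most $6$, so $|T|\le\|T\|_2\le6$.

\begin{proposition}\label{prop:reflect}
As $S_1,S_2$ range over the reflections of order $h$ and trace zero,
\[
    \min_{S_1,S_2}~|S_1C-CS_2-\delta T|=\delta\beta\Bigl(\sqrt{2\uc(G)/q}+O(\beta)\Bigr).
\]
\end{proposition}

\begin{proof}
For $z\in\R^q$, let $\Phi(z)=\diag(1,1,1,-1,-1,-1)\otimes\diag(z)\otimes I_m$. This diagonal matrix commutes with $C$ and anticommutes with $T_0$. If $\sigma\in\{\pm1\}^q$ leaves $\uc(\sigma)$ edges uncut, then counting entries gives
\begin{equation}\label{eq:cut}
    |\Phi(\sigma)T_1+T_1\Phi(\sigma)|=2\sqrt{2\uc(\sigma)/q}.
\end{equation}

($\le$) Take an optimal $\sigma$, and put $S=\Phi(\sigma)$ and $T_\pm=(T\pm STS)/2$. By \eqref{eq:cut}, $|T_+|=\beta\sqrt{2\uc(G)/q}$. Define $E$ entrywise by $E_{ij}=(T_-)_{ij}/(C_{ii}+C_{jj})$. Then $E$ is symmetric, $\|E\|_2\le3$ and $EC+CE=T_-$. Since $E$ has the same support as $T_-$, it anticommutes with $S$. Hence $S$ commutes with $\cos(\delta E)$ and anticommutes with $\sin(\delta E)$, and
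\[
    S_1=S\cos(\delta E)+\sin(\delta E),\qquad S_2=S\cos(\delta E)-\sin(\delta E)
\]
are reflections. With $E$ fixed, their traces are integer-valued continuous functions of $\delta$, so they equal $\tr S=0$. In operator norm, $S_1C-CS_2=\delta T_-+O(\delta^2)$. Therefore $|S_1C-CS_2-\delta T|\le\delta|T_+|+O(\delta^2)$, as required.

($\ge$) Let $S_1,S_2$ be any reflections. Put $D=S_1C-CS_2$ and $\omega=|D-\delta T|/(\delta\beta)$. Since $2\uc(G)/q\le3$, we may assume $\omega\le2$. Then $|D|\le8\delta$.

The identity $D+D^\top=(S_1-S_2)C+C(S_1-S_2)$ and the bound $C_{ii}\ge1$ give $|S_1-S_2|\le|D|$. Hence $|[S_1,C]|=|D+C(S_2-S_1)|=O(\delta)$. Let $Z=Z_1\oplus\dots\oplus Z_6$ be the block-diagonal part of $S_1$. The distinct eigenvalues of $C$ differ by at least $1$, so
\[
    |S_1-Z|=O(\delta),\qquad |S_2-Z|=O(\delta).
\]
Next, $S_1^2=S_2^2=I$ implies $S_1D+DS_2=0$. Thus
\[
\delta\,|S_1T+TS_2|=|S_1(D-\delta T)+(D-\delta T)S_2|\le2\delta\beta\omega ,
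\]
and so $|ZT+TZ|\le2\beta\omega+O(\delta)$. The matrix $ZT_0+T_0Z$ has zero diagonal blocks, whereas $ZT_1+T_1Z$ is block diagonal. Each part is therefore bounded separately:
\begin{equation}\label{eq:split}
    |ZT_0+T_0Z|=O(\beta),\qquad |ZT_1+T_1Z|\le2\omega+O(\beta).
\end{equation}

Let $e=\|ZT_0+T_0Z\|_F$. For $i,j\le3$ we have $\|Z_iK_{ij}+K_{ij}Z_{3+j}\|_F\le e$. The first block row of $K$ gives $\|Z_1+Z_{3+j}\|_F\le e$. The first block column then gives $\|Z_i-Z_1\|_F\le2e$. The blocks $U_1,U_2,U_3$ now give $\|[U_j,Z_1]\|_F\le4e$ for each $j$. By Lemma~\ref{lem:rigid} and \eqref{eq:split}, there is $z\in\R^q$ with $|Z-\Phi(z)|=O(\beta)$, and hence $|S_1-\Phi(z)|=O(\beta)$.

Let $\sigma\in\{\pm1\}^q$ be a sign vector nearest to $z$. Every row of $S_1$ is a unit vector, and every row of $\Phi(\sigma)$ is a unit vector nearest to the corresponding row of $\Phi(z)$. Hence $|\Phi(\sigma)-\Phi(z)|\le|S_1-\Phi(z)|$, and $|Z-\Phi(\sigma)|=O(\beta)$. The second bound in \eqref{eq:split} and \eqref{eq:cut} give $\omega\ge\sqrt{2\uc(\sigma)/q}-O(\beta)$, and $\uc(\sigma)\ge\uc(G)$.
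\end{proof}

\subsubsection{The Autoencoder Instance}

We now choose data near the identity so that the objective of Proposition~\ref{prop:reflect} appears as the second-order term of the loss.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\varepsilon=\beta^7$, $F=C+\frac\delta2T$ and $L=CF+FC-C^2$. Define
\[
    \widehat C=\begin{bmatrix}0&C\\ C&0\end{bmatrix},\qquad
    \widehat L=L\oplus L,\qquad
    X=Y=I-\frac\varepsilon2\widehat C+\varepsilon^2\Bigl(\frac38\widehat C^2-\frac12\widehat L\Bigr),
\]
with $d_1=d_2=h$ and $r_1=r_2=h/2$. The matrices $F$, $\widehat C$ and $\widehat L$ have operator norm $O(1)$. For small $\beta$ we thus have $\|X-I\|_2=O(\varepsilon)$ and, in operator norm,
\[
    \Omega=X^{-2}=I+\varepsilon\widehat C+\varepsilon^2\widehat L+O(\varepsilon^3).
\]
Let $\cN$ be admissible, with orthonormal basis matrix $V=V_1\oplus V_2$, and put $P_i=V_iV_i^\top$. Then $\tr\Gamma(\cN)=\tr(V^\top\Omega V)^{-1}$. We have $\tr V^\top\widehat CV=0$ and $\tr(V^\top\widehat CV)^2=2\|P_1CP_2\|_F^2$, so the Neumann series gives
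\begin{align*}
    \tr\Gamma(\cN)
    &=h+\varepsilon^2\bigl(2\|P_1CP_2\|_F^2-\langle L,P_1+P_2\rangle\bigr)+O(\varepsilon^3h)\\
    &=h+\varepsilon^2\bigl(\|P_1C+CP_2-F\|_F^2-\|F\|_F^2\bigr)+O(\varepsilon^3h).
\end{align*}
The second line follows by expanding the square and using the definition of $L$.

As $\cN$ varies, $S_1=2P_1-I$ and $S_2=I-2P_2$ range over all pairs of reflections of trace zero. Moreover, $2(P_1C+CP_2-F)=S_1C-CS_2-\delta T$. By \eqref{eq:subspace} and Proposition~\ref{prop:reflect}, with $\varepsilon^2\delta^2\beta^2=\beta^{20}$ and $\varepsilon^3=\beta^{21}$,
\[
    \frac{\OPT}{h}=1-\varepsilon^2|F|^2+\frac{\beta^{20}}2\Bigl(\frac{\uc(G)}q+O(\beta)\Bigr).
\]
Fix a rational $\beta$, depending only on $\eta$, so small that $\|X-I\|_2\le\min\{\eta,1/2\}$, that $\varepsilon^2|F|^2\le1/2$, and that the last $O(\beta)$ term is at most $\gamma/4$ in absolute value. Put
\[
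    \theta=1-\varepsilon^2|F|^2+\frac{\beta^{20}}2\Bigl(\frac bq+\frac\gamma4\Bigr)\in(0,2].
\]
If $\uc(G)\le b$, then $\OPT\le\theta h$. If $\uc(G)\ge b+\gamma q$, then $\OPT\ge(\theta+\beta^{20}\gamma/4)h$. An approximation within $1+c$, where $c=\beta^{20}\gamma/9$, separates the two cases. Both $X$ and $\theta$ are computable in polynomial time, and the entries of $X$ belong to a finite set determined by $\beta$.
\end{proof}

\subsection{Inertia Characterization}

By Lemma~\ref{lem:gamma}(iii), meeting a covariance bound amounts to finding an admissible subspace on which one quadratic form is positive. The inertia condition describes exactly when this is possible.

\begin{proposition}\label{prop:inertia}
A symmetric matrix $Q$ satisfies $Q\succ0$ on some admissible subspace if and only if it satisfies the inertia condition.
\end{proposition}

\begin{proof}
($\Rightarrow$) If $Q\succ0$ on $\cN_1\oplus\cN_2$, then $Q_{ii}\succ0$ on $\cN_i$. The subspace is invariant under $J$, so $JQJ$, and hence every $Q(s)$, is positive on it as well.

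($\Leftarrow$) By symmetry, assume $d_1\le d_2$. Call $Q$ \emph{generic} if $Q_{11}$ and $Q_{22}$ are invertible and $Q_{11}^{-1}Q_{12}Q_{22}^{-1}Q_{21}$ has $d_1$ distinct complex eigenvalues, none equal to $0$ or $1$. Nongeneric matrices form the zero set of a polynomial, namely a product of determinants and a discriminant. This polynomial is nonzero, since the matrix $Q_*$ with identity diagonal blocks and $(Q_*)_{12}=[\diag(2,\dots,d_1+1)~~0]$ is generic.

By compactness of $[0,1]$, the matrix $Q-2\eta I$ satisfies the inertia condition for some $\eta>0$. Choose a generic $Q'$ with $\|Q'-(Q-\eta I)\|_2\le\eta$. Then $Q-2\eta I\preceq Q'\preceq Q$. So $Q'$ satisfies the condition, and any subspace that works for $Q'$ works for $Q$. We may therefore assume that $Q$ is generic.

\emph{Step 1: decomposition.}
Let $\mu_j$ be the eigenvalues above, with eigenvectors $x_j\in\mathbb C^{d_1}$, and set $y_j=Q_{22}^{-1}Q_{21}x_j$. We take real eigenvectors for real eigenvalues and conjugate eigenvectors for conjugate eigenvalues. Transposes below involve no conjugation. From $Q_{12}Q_{22}^{-1}Q_{21}x_j=\mu_jQ_{11}x_j$ we get
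\[
    y_i^\top Q_{22}y_j=x_i^\top Q_{12}y_j=\mu_j\,x_i^\top Q_{11}x_j .
\]
The left side is symmetric in $i,j$ and the $\mu_j$ are distinct. Hence $x_i^\top Q_{11}x_j=0$ for $i\ne j$, and the other two products vanish too. Since $Q_{11}$ is invertible, $x_j^\top Q_{11}x_j\ne0$, and so $y_j^\top Q_{22}y_j\ne0$. The space $\ker Q_{12}$ has dimension $d_2-d_1$ and is $Q_{22}$-orthogonal to every $y_j$. It is thus a complement of their span.

It follows that $\R^d$ is a direct sum of pieces that are mutually orthogonal for every $Q(s)$, each being the sum of a subspace of $\R^{d_1}$ and a subspace of $\R^{d_2}$. There is one piece for each real eigenvalue, one for each conjugate pair, and the piece $\ker Q_{12}$.

\emph{Step 2: the pieces.}
Call a piece \emph{regular} if it has the following two properties, where $a_i$ is the value of $\nu$ for $Q_{ii}$ restricted to the piece. First, the restriction of $Q(s)$ has $\nu=a_1+a_2$ for all $s\in[0,1]$. Second, we can select $a_1$ vectors of the piece in $\R^{d_1}$ and $a_2$ in $\R^{d_2}$ whose joint Gram matrix under $Q$ is positive definite. The piece $\ker Q_{12}$ is regular: diagonalize $Q_{22}$ on it by congruence and select the positive basis vectors.

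For a nonreal $\mu_j$, write $\mu_j=t^2$ with $\operatorname{Im}t>0$, and scale $x_j$ so that $x_j^\top Q_{11}x_j=1/2$. The piece consists of the vectors $\bigl(2\operatorname{Re}(\zeta x_j),\,2\operatorname{Re}(\zeta' y_j/t)\bigr)$ with $\zeta,\zeta'\in\mathbb C$. On it, the form $Q(s)$ equals
\[
    \operatorname{Re}\bigl(\zeta^2+\zeta'^2+2st\zeta\zeta'\bigr).
\]
Multiplying $(\zeta,\zeta')$ by $\mathrm i$ reverses the sign, so $\nu\le2$. Also $a_1=a_2=1$. Choose $\zeta$ with $\zeta^2=\mathrm i/t$, and select the vectors with coordinates $(\zeta,0)$ and $(0,\zeta)$. Each has value $\operatorname{Im}t/|t|^2>0$, and they are orthogonal for every $Q(s)$. The piece is regular.

For a real $\mu_j$, rescale $x_j,y_j$ to vectors $x,y$ in which $Q(s)$ has matrix
\[
    \begin{bmatrix}\sigma&st\\ st&\sigma'\end{bmatrix},\qquad \sigma,\sigma'\in\{\pm1\},\quad \sigma\sigma'=\operatorname{sign}\mu_j,\quad t=\sqrt{|\mu_j|}.
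\]
If $\sigma\neq\sigma'$ or $t<1$, the piece is regular: select $x$ when $\sigma=1$, and $y$ when $\sigma'=1$. Otherwise $\sigma=\sigma'$ and $t>1$, since $\mu_j\ne1$. We call the piece \emph{deficient} if $\sigma=1$. Then $\nu$ equals $2$ for $st<1$ and $1$ for $st\ge1$. We call it \emph{spare} if $\sigma=-1$. Then $\nu$ equals $0$ for $st\le1$ and $1$ for $st>1$. With $p_i=\nu(Q_{ii})$, we conclude that
\begin{equation}\label{eq:count}
    \nu(Q(s))=p_1+p_2-\#\{\text{deficient pieces with }st\ge1\}+\#\{\text{spare pieces with }st>1\}.
\end{equation}

\emph{Step 3: matching.}
Let $e=(p_1-k_1)+(p_2-k_2)$, where both summands are nonnegative. List the parameters of the deficient pieces as $t_1>t_2>\cdots$, and those of the spare pieces as $t_1'>t_2'>\cdots$. For $j>e$, apply \eqref{eq:count} at $s=1/t_j$. Since $\nu(Q(s))\ge k$, at least $j-e$ spare pieces have parameter larger than $t_j$. Thus $t'_{j-e}>t_j$, and we match deficient piece $j$ with spare piece $j-e$.

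Let $(x,y)$ and $(x',y')$ be the bases of two matched pieces, with parameters $t<t'$, and put $a=\sqrt{t/t'}<1$. Select
\[
    x+ax'\in\R^{d_1}\qquad\text{and}\qquad y-ay'\in\R^{d_2}.
\]
Under $Q$, each has value $1-a^2>0$, and their product is $t-a^2t'=0$.

At most $e$ deficient pieces are unmatched. Divide them into two groups of sizes at most $p_1-k_1$ and $p_2-k_2$. Select only $y$ from each piece of the first group, and only $x$ from each piece of the second. Together with the selections from the regular pieces, we now have at least $p_i-(p_i-k_i)=k_i$ vectors in $\R^{d_i}$. Their Gram matrix under $Q$ is block diagonal, with positive definite blocks of order at most $2$. Keeping $k_i$ of them in each view gives the required subspace.
\end{proof}

\begin{lemma}\label{lem:effective}
For rational $Q$, the inertia condition can be tested in polynomial time. If it holds, a rational basis of an admissible subspace on which $Q\succ0$ can be found in polynomial time.
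\end{lemma}

\begin{proof}
We use three standard facts \citep{basu2006}. Root isolation and cylindrical algebraic decomposition in two variables take polynomial time. So does linear algebra over a field generated by a bounded number of algebraic numbers of polynomial degree and bit size. A nonzero algebraic number of polynomial degree and bit size has modulus between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

Descartes' rule is exact for real-rooted polynomials, so $\nu$ is determined by the signs of the coefficients of the characteristic polynomial. For $Q(s)-2\eta I$ and $Q_{ii}-2\eta I$, these coefficients are polynomials in $(\eta,s)$. A cylindrical decomposition of the plane therefore computes the set of $\eta$ for which $Q-2\eta I$ satisfies the inertia condition. This decides the condition and, when it holds, gives a suitable rational $\eta>0$ of polynomial size.

The polynomial that defines nongenericity has polynomially bounded degree and does not vanish at $Q_*$. Testing polynomially many rational points near $Q-\eta I$ on the segment towards $Q_*$ thus yields a generic $Q'$ as in the preceding proof.

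The vectors selected from $\ker Q'_{12}$ can be taken rational. Each other block of the Gram matrix, together with its vectors, is obtained from at most two eigenvalues $\mu_j$ by linear algebra and a bounded number of square roots. Hence the selected vectors have norm at most $2^{\mathrm{poly}}$ and can be approximated efficiently, and their Gram matrix has least eigenvalue at least $2^{-\mathrm{poly}}$. Rounding each vector within its own view to polynomially many bits preserves positive definiteness, and hence linear independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
By \eqref{eq:subspace} and Lemma~\ref{lem:gamma}(i), a feasible $M$ with $R(M)\prec\Lambda$ exists if and only if $B\Gamma(\cN)B^\top\prec\Delta$ for some admissible $\cN$. This requires $\Delta\succ0$. The characterization now follows from Lemma~\ref{lem:gamma}(iii) and Proposition~\ref{prop:inertia}. Lemma~\ref{lem:effective} provides a rational $\cN$, and $M=B(I-\Gamma(\cN)\Omega)$ is the desired predictor. Since $\|MX-Y\|_2^2=\|R(M)\|_2$, the last assertion follows by taking $\Lambda=\lambda I$ and bisecting over $\lambda\in[0,\|Y\|_F^2+1]$.
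\end{proof}

\subsection{Covariance Bounds of Small Trace}

Theorem~\ref{thm:cov} reduces approximation to finding $\Delta\succ0$ of small trace such that $Q=\Omega-B^\top\Delta^{-1}B$ satisfies the inertia condition. The requirements in that condition can be certified by different subspaces, which need not be admissible. Increasing $\Delta$ preserves each requirement. We can therefore meet them separately, by ordinary eigenvalue problems, and add the results.

For $i=1,2$, let $\cL_i$ minimize $\tr B\Gamma(\cL)B^\top$ over the $k_i$-dimensional subspaces $\cL$ of the $i$-th view. Writing $B=[B_1~B_2]$, this is the problem in Lemma~\ref{lem:gamma}(iv) for the pair $(\Omega_{ii},B_i)$. Put $\Gamma_i=\Gamma(\cL_i)$, which is zero outside its $i$-th diagonal block. By Lemma~\ref{lem:gamma}(iii),
\begin{equation}\label{eq:marginal}
    \Delta\succ B\Gamma_iB^\top\quad\Longrightarrow\quad\nu(Q_{ii})\ge k_i .
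\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We first argue with exact minimizing subspaces and an arbitrary $\eta>0$. Finite precision is treated at the end.

\emph{Part (a).}
Here $B=I$. Let $\cL_0$ minimize $\tr\Gamma(\cL)$ over all $k$-dimensional subspaces of $\R^d$, and put $\Gamma_0=\Gamma(\cL_0)$. Lemma~\ref{lem:gamma}(iv) gives $\tr\Gamma_j=\tau_j$ for $j=0,1,2$, and in particular $\OPT\ge\tau_0$. For admissible $\cN$ we have $\Gamma(\cN)\succeq\Gamma(\cN_i)$, so the $i$-th diagonal block of $\Gamma(\cN)$ has trace at least $\tau_i$. Hence $\OPT\ge\tau_1+\tau_2$.

For the upper bound, take
\[
    \Delta=2(\Gamma_0+J\Gamma_0J)+\Gamma_1+\Gamma_2+\eta I .
\]
By \eqref{eq:marginal}, $\nu(Q_{ii})\ge k_i$. The matrix $\Delta$ is block diagonal, so it commutes with $J$. For $s\in[0,1]$, therefore,
\[
    Q(s)=\frac{1+s}2\,\Omega+\frac{1-s}2\,J\Omega J-\Delta^{-1}
    \ \succeq\ \frac12\bigl(\Omega-(\Delta/2)^{-1}\bigr).
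\]
Since $\Gamma_0\prec\Delta/2$, the right side is positive on $\cL_0$ by Lemma~\ref{lem:gamma}(iii). Thus $\nu(Q(s))\ge k$. Theorem~\ref{thm:cov} yields a network with loss less than
\[
    \tr\Delta=4\tau_0+\tau_1+\tau_2+\eta d\le5\,\OPT+\eta d .
\]
Letting $\eta\to0$ proves \eqref{eq:sandwich}.

\emph{Part (b).}
Let $\cN^*$ attain the minimum in \eqref{eq:subspace}, and put $\varphi=\tr B\Gamma(\cN^*)B^\top$. Lemma~\ref{lem:gamma}(ii) gives $\tr B\Gamma_iB^\top\le\varphi$ for $i=1,2$. For $u\in[0,1]$ and $\Delta\succ0$, define
\[
    \Omega^u=\Omega+uJ\Omega J,\qquad
    B^u=\begin{bmatrix}B\\ \sqrt u\,BJ\end{bmatrix},\qquad
    K^u=(B^u)^\top(\Delta\oplus\Delta)^{-1}B^u ,
\]
where the superscript is an index. Let $\Gamma^u$ be the map $\Gamma$ with $\Omega^u$ in place of $\Omega$. Then $K^u=K^0+uJK^0J$, and
\begin{equation}\label{eq:pencil}
    \Omega^u-K^u=Q+uJQJ=(1+u)\,Q\Bigl(\frac{1-u}{1+u}\Bigr).
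\end{equation}
For any $\Delta\succ B\Gamma(\cN^*)B^\top$, both $Q$ and $JQJ$ are positive on $\cN^*$. Applying Lemma~\ref{lem:gamma}(iii) to $(\Omega^u,B^u)$ gives $B^u\Gamma^u(\cN^*)(B^u)^\top\prec\Delta\oplus\Delta$. Taking the infimum over such $\Delta$ shows that the left side has trace at most $2\varphi$.

Now let $\cL^u$ minimize $\tr B^u\Gamma^u(\cL)(B^u)^\top$ over all $k$-dimensional subspaces, and write $R^u=B^u\Gamma^u(\cL^u)(B^u)^\top$. Let
\[
    \Delta^u=B\,\Gamma^u(\cL^u)B^\top+u\,BJ\,\Gamma^u(\cL^u)JB^\top
\]
be the sum of the two diagonal blocks of $R^u$. Then $\tr\Delta^u\le2\varphi$. A positive semidefinite $2\times2$ block matrix is at most twice its block-diagonal part, so $R^u\preceq2(\Delta^u\oplus\Delta^u)$.

With $\Sigma_0=\Sigma_{11}\oplus\Sigma_{22}$, both $\Sigma$ and $J\Sigma J$ lie between $(1-\rho)\Sigma_0$ and $(1+\rho)\Sigma_0$. Hence $J\Omega J\preceq\kappa\Omega$. Let $\ell$ be the least positive integer with $J\Omega J\preceq2^\ell\Omega$, so that $\ell\le1+\log_2\kappa$. Put $\mathcal G=\{2^{-1},\dots,2^{-\ell}\}$ and choose
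\[
    \Delta=B(\Gamma_1+\Gamma_2)B^\top+4\sum_{v\in\mathcal G}\Delta^v+\eta I .
\]
For $v\in\mathcal G$ we have $R^v\prec\frac12(\Delta\oplus\Delta)$. Lemma~\ref{lem:gamma}(iii) then gives $\Omega^v-2K^v\succ0$ on $\cL^v$. Every $u\in[0,1]$ falls in one of two cases.
\begin{itemize}
\item If $v\le u\le2v$ for some $v\in\mathcal G$, then $\Omega^u\succeq\Omega^v$ and $K^u\preceq2K^v$.
\item If $u\le v=2^{-\ell}$, then $\Omega^u\succeq\Omega\succeq\frac12\Omega^v$ and $K^u\preceq K^v$.
\end{itemize}
In both cases $\Omega^u-K^u\succ0$ on $\cL^v$. By \eqref{eq:pencil} and \eqref{eq:marginal}, the inertia condition holds. Theorem~\ref{thm:cov} yields a network with loss less than
\[
    \tr R(B)+\tr\Delta\le\tr R(B)+(2+8\ell)\varphi+\eta d_y\le(10+8\log_2\kappa)\,\OPT+\eta d_y .
\]

\emph{Finite precision.}
The verification of the inertia condition used only the dimensions of $\cL_0,\cL_1,\cL_2,\cL^v$ and the fact that $\cL_i$ lies in view $i$ for $i=1,2$. Their optimality entered only the trace bounds. We may thus replace them by rational subspaces of the same kind whose objective values are within $\eta$ of optimal. These are obtained by solving the eigenvalue problems in Lemma~\ref{lem:gamma}(iv) to polynomially many bits. The matrix $\Delta$ is then rational, and its trace increases by $O(\eta)$ in (a) and by $O(\ell\eta)$ in (b). The integer $\ell$ is polynomial in the input size.

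If $B$ is feasible, we return it, since it is optimal. Otherwise $\rank B_i>r_i$ for some $i$. By \eqref{eq:subspace} and the Eckart--Young theorem, $\OPT\ge\lambda_{\min}(\Sigma)\,\sigma_{r_i+1}(B_i)^2\ge2^{-\mathrm{poly}}$, where $\sigma_j$ denotes the $j$-th largest singular value. A choice $\eta=\xi\,2^{-\mathrm{poly}}$ therefore makes the total additive error at most $\xi\,\OPT$.
\end{proof}

\section{Conclusion}

Splitting the encoder of a linear autoencoder into two branches turns an eigenvalue problem into one with no polynomial-time approximation scheme, unless $\mathrm P=\mathrm{NP}$. A substantial part of the spectral theory survives the split. An inertia condition describes the achievable covariance bounds exactly, the operator-norm loss remains tractable, and three eigenvalue sums determine the optimal reconstruction error within a factor $5$.

The hardness constant from our reduction is very small, and we have not determined the best ratio between $1+c$ and $5$. We also leave open whether arbitrary targets admit a constant ratio independent of the canonical correlations, and whether an analogue of \eqref{eq:sandwich} holds for three or more encoders.

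\small
\begin{thebibliography}{99}

\bibitem[Abrahamsen et~al.(2021)]{abrahamsen2021}
M.~Abrahamsen, L.~Kleist, and T.~Miltzow.
Training neural networks is $\exists\mathbb{R}$-complete.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Alimonti and Kann(2000)]{alimonti2000}
P.~Alimonti and V.~Kann.
Some APX-completeness results for cubic graphs.
\emph{Theoretical Computer Science}, 237, 2000.

\bibitem[Amar et~al.(2010)]{amar2010}
A.~Amar, A.~Leshem, and M.~Gastpar.
Recursive implementation of the distributed Karhunen--Lo\`eve transform.
\emph{IEEE Transactions on Signal Processing}, 58(10), 2010.

\bibitem[Ayral et~al.(2026)]{ayral2026}
T.~Ayral, E.~Canc\`es, F.~M. Faulstich, L.~Lin, and A.~Negre.
A quadratic Grassmann manifold optimization problem arising from quantum embedding methods.
Preprint, 2026.

\bibitem[Bai et~al.(2016)]{bai2016}
L.~Bai, J.~E. Mitchell, and J.-S. Pang.
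On conic QPCCs, conic QCQPs and completely positive programs.
\emph{Mathematical Programming}, 159, 2016.

\bibitem[Baldi and Hornik(1989)]{baldi1989}
P.~Baldi and K.~Hornik.
Neural networks and principal component analysis: Learning from examples without local minima.
\emph{Neural Networks}, 2(1), 1989.

\bibitem[Basu et~al.(2006)]{basu2006}
S.~Basu, R.~Pollack, and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}.
Springer, second edition, 2006.

\bibitem[Berman and Karpinski(1999)]{berman1999}
P.~Berman and M.~Karpinski.
On some tighter inapproximability results.
In \emph{International Colloquium on Automata, Languages and Programming}, 1999.

\bibitem[Bolshakov and Reichstein(1995)]{bolshakov1995}
Y.~Bolshakov and B.~Reichstein.
Unitary equivalence in an indefinite scalar product: An analogue of singular-value decomposition.
\emph{Linear Algebra and its Applications}, 222, 1995.

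\bibitem[Brand et~al.(2023)]{brand2023}
C.~Brand, R.~Ganian, and M.~Rocton.
New complexity-theoretic frontiers of tractability for neural network training.
In \emph{Advances in Neural Information Processing Systems}, 2023. Also arXiv:2607.20811.

\bibitem[Gastpar et~al.(2006)]{gastpar2006}
M.~Gastpar, P.~L. Dragotti, and M.~Vetterli.
The distributed Karhunen--Lo\`eve transform.
\emph{IEEE Transactions on Information Theory}, 52(12), 2006.

\bibitem[Gillis and Glineur(2011)]{gillis2011}
N.~Gillis and F.~Glineur.
Low-rank matrix approximation with weights or missing data is NP-hard.
\emph{SIAM Journal on Matrix Analysis and Applications}, 32(4), 2011.

\bibitem[Goela and Gastpar(2012)]{goela2012}
N.~Goela and M.~Gastpar.
Reduced-dimension linear transform coding of correlated signals in networks.
\emph{IEEE Transactions on Signal Processing}, 60(6), 2012.

\bibitem[Harrow(2008)]{harrow2008}
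A.~W. Harrow.
Quantum expanders from any classical Cayley graph expander.
\emph{Quantum Information and Computation}, 8, 2008.

\bibitem[Izenman(1975)]{izenman1975}
A.~J. Izenman.
Reduced-rank regression for the multivariate linear model.
\emph{Journal of Multivariate Analysis}, 5(2), 1975.

\bibitem[Lai et~al.(2024)]{lai2024}
Z.~Lai, L.-H. Lim, and K.~Ye.
Grassmannian optimization is NP-hard.
arXiv:2406.19377, 2024.

\bibitem[Li and Sze(2008)]{lisze2008}
C.-K. Li and N.-S. Sze.
Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations.
\emph{Proceedings of the American Mathematical Society}, 136(9), 2008.

\bibitem[Li et~al.(2023)]{li2023}
P.-H. Li, S.~K. Ankireddy, R.~Zhao, H.~N. Mahjoub, E.~Moradi-Pari, U.~Topcu, S.~Chinchali, and H.~Kim.
Task-aware distributed source coding under dynamic bandwidth.
In \emph{Advances in Neural Information Processing Systems}, 2023.

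\bibitem[Lubotzky(1994)]{lubotzky1994}
A.~Lubotzky.
\emph{Discrete Groups, Expanding Graphs and Invariant Measures}.
Birkh\"auser, 1994.

\bibitem[Luo et~al.(2005)]{luo2005}
Z.-Q. Luo, G.~B. Giannakis, and S.~Zhang.
Optimal linear decentralized estimation in a bandwidth constrained sensor network.
In \emph{IEEE International Symposium on Information Theory}, 2005.

\bibitem[Pisier(2014)]{pisier2014}
G.~Pisier.
Quantum expanders and geometry of operator spaces.
\emph{Journal of the European Mathematical Society}, 16(6), 2014.

\bibitem[Prakhya and Yurtsever(2026)]{prakhya2026}
K.~Prakhya and A.~Yurtsever.
Exact convex reformulations of linear neural networks via completely positive lifting.
arXiv:2605.17692, 2026.

\bibitem[Schizas et~al.(2007)]{schizas2007}
I.~D. Schizas, G.~B. Giannakis, and Z.-Q. Luo.
Distributed estimation using reduced-dimensionality sensor observations.
\emph{IEEE Transactions on Signal Processing}, 55(8), 2007.

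\bibitem[Selberg(1965)]{selberg1965}
A.~Selberg.
On the estimation of Fourier coefficients of modular forms.
In \emph{Proceedings of Symposia in Pure Mathematics}, volume~8. American Mathematical Society, 1965.

\bibitem[Slepian and Wolf(1973)]{slepian1973}
D.~Slepian and J.~K. Wolf.
Noiseless coding of correlated information sources.
\emph{IEEE Transactions on Information Theory}, 19(4), 1973.

\bibitem[Zhu et~al.(2005)]{zhu2005}
Y.~Zhu, E.~Song, J.~Zhou, and Z.~You.
Optimal dimensionality reduction of sensor data in multisensor estimation fusion.
\emph{IEEE Transactions on Signal Processing}, 53(5), 2005.

\end{thebibliography}

\end{document}
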